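\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NSP}{\mathrm{NSP}}

\begin{document}

\title{A square-root barrier for verifiable sparse recovery conditions on wide random matrices, under planted clique conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a Gaussian $m\times N$ matrix, Basis Pursuit recovers all signals whose sparsity is of order $m/\log N$, but the known polynomial-time tests certify this only up to sparsity about $\sqrt m$. We show that no polynomial-time test improves this exponent, provided that $m^2\le N\le m^{O(1)}$ and that the planted clique conjecture for $3$-uniform hypergraphs holds. For every fixed $\varepsilon>0$, a test that never accepts wrongly has vanishing probability of certifying the null space property of order $m^{1/2+\varepsilon}$, or the positivity of a $q$-ratio constrained minimal singular value at that level. The result extends to i.i.d.\ subgaussian entries with an efficiently computable law, and to slight Gaussian perturbations of any explicit unit-norm tight frame of these dimensions. Weaker bounds for narrower matrices follow from the bipartite planted clique conjecture. Under the ordinary planted clique conjecture, we also show that for $2\le q<\infty$ linear programming attains the best polynomial-time approximation exponent for the smallest $q$-ratio sparsity in a kernel.
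\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} compressive sensing one observes
\begin{align}
y=Ax+w,
\end{align}
where $A\in\R^{m\times N}$ has far fewer rows than columns and $w$ is noise, and one estimates a signal $x$ that is close to $k$-sparse. The guarantees for Basis Pursuit (BP) rest on the null space property (NSP) or the restricted isometry property (RIP). Subgaussian random matrices have both, with high probability, for $k$ of order $m/\log N$ \cite{cdd,fr}. Deciding either property for a given matrix is NP-hard \cite{bdms,tp}, so much work has gone into sufficient conditions that can be checked efficiently. These include a linear program \cite{jn}, a semidefinite program \cite{de}, and the constrained minimal singular values (CMSV) of Tang and Nehorai \cite{tn1,tn3}. Zhou and Yu \cite{zy} placed the latter in a family indexed by $1<q\le\infty$. Their local search for finite $q$ suggests much larger sparsity levels than the exact computation for $q=\infty$, but a local optimum is not a certificate.

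On Gaussian matrices, the known rigorous polynomial-time tests stop near $k=\sqrt m$. For particular relaxations this limit is proved in \cite{jn,de}. The question is whether some other test can do better. Hardness results based on planted subgraphs are known for the RIP \cite{kz,wbp}, but the result of Wang, Berthet and Plan \cite{wbp} for random matrices needs the isometry constant to tend to zero. Such an RIP can fail while recovery remains intact. Ding, Kunisky, Wein and Bandeira \cite{dkwb} treated every fixed isometry constant by planting a sparse vector near the kernel. They proved that low-degree polynomials cannot detect it, and Chen and d'Orsi \cite{cd} gave similar evidence for the spread of random subspaces. These are lower bounds against a restricted class of tests. Brennan and Bresler \cite{bb} reduced a planted clique problem to the detection of a sparse direction with reduced variance, but the variance drops only by a factor $1-o(1)$. To our knowledge, no reduction from a planted clique problem was known to produce, from a Gaussian null model, a matrix on which recovery fails. We give one, and it works down to the exponent $1/2$.

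\subsection{Contributions}
There are three contributions. First, assuming the hypergraph planted clique conjecture, we show that $1/2$ is the exact exponent of verifiable sparsity for i.i.d.\ subgaussian matrices with $m^2\le N\le m^{O(1)}$. The lower bound covers every polynomial-time sufficient condition and every decoder with an $\ell_1$ error guarantee. It also covers Gaussian perturbations of deterministic frames. Second, assuming the bipartite conjecture, we treat $N\ge m^\gamma$ with $1<\gamma\le 2$. Here we rule out certificates for the NSP above the exponent $(3-\gamma)/2$, and for a constant lower restricted eigenvalue from the exponent $\gamma/2$ on. Third, assuming the ordinary conjecture, we determine for $2\le q<\infty$ the best exponent with which the non-convex kernel problem of \cite{zy} can be approximated in polynomial time. The reductions themselves are unconditional.

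\subsection{Organization and Notations}
Section II defines verifiable conditions and states the conjectures. Section III contains the hardness results, and Section IV the reduction. Section V concludes, and all proofs are in the Appendix.

We write $[N]=\{1,\dots,N\}$, $\|z\|_q$ for the $\ell_q$ norm, $\|z\|_0$ for the number of nonzero entries, and $q'=q/(q-1)$, with $\infty'=1$. The $\ell_1$ distance from $x$ to the $k$-sparse vectors is $\sigma_k(x)_1$. For a set $K$, $1_K$ is its indicator vector, $z_K$ is the restriction of $z$, and $A_K$ is the submatrix with columns in $K$. The $j$-th column of $A$ is $A_j$ and the spectral norm is $\|A\|$. Limits are taken as $m\to\infty$, and ``with high probability'' means with probability $1-o(1)$. The positive constants $c,C$ may depend on the law of the entries and on fixed exponents, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Verifiable Conditions and Planted Cliques}

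\begin{definition}[\cite{zy}]
For $1<q\le\infty$, the $q$-ratio sparsity of $z\ne0$ and the $q$-ratio CMSV of $A$ are
\begin{align}
s_q(z)=\left(\frac{\|z\|_1}{\|z\|_q}\right)^{q'},\qquad
\rho_{q,s}(A)=\min_{z\ne0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q}.
\end{align}
We put $s_q^*(A)=\min\{s_q(z):z\in\ker A\setminus\{0\}\}$, so that $\rho_{q,s}(A)>0$ exactly when $s<s_q^*(A)$.
\end{definition}

By \cite[Proposition 1]{zy}, BP recovers all $k$-sparse signals if $2^{q'}k<s_q^*(A)$. We will show that a much weaker property is already hard to certify.

\begin{definition}
The matrix $A$ has $\NSP(k,\theta)$ if $\|z_K\|_1\le\theta\|z_{K^c}\|_1$ for all $z\in\ker A$ and $|K|\le k$.
\end{definition}

\begin{proposition}\label{p:weak}
Let $\theta\ge1$ and $1<q\le\infty$. Each of the following implies $\NSP(k,\theta)$.\\
1) Noise free BP recovers every $k$-sparse signal uniquely.\\
2) $\rho_{q,s}(A)>0$ for some $s\ge(1+1/\theta)^{q'}k$.\\
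3) Some map $\Delta$ satisfies $\|x-\Delta(Ax)\|_1\le\theta\sigma_k(x)_1$ for all $x$.
\end{proposition}

The number $s_\infty^*(A)$ can be computed by $N$ linear programs \cite{tn1,tn3}. It gives the following information about the other values of $q$.

\begin{proposition}\label{p:lp}
If $\ker A\ne\{0\}$ and $1<q<\infty$, then $s_q^*(A)^{1-1/q}\le s_\infty^*(A)\le s_q^*(A)$.
\end{proposition}

\begin{definition}
A \emph{verifiable condition} for a property of matrices is a polynomial-time algorithm, possibly randomized, that accepts or rejects a given matrix and never accepts one that lacks the property.
\end{definition}

As is usual for reductions to continuous models, we count real arithmetic and sampling from explicit one-dimensional densities at unit cost and do not track rounding. See \cite{mw} for a treatment of discretization. All parameter sequences are assumed computable in polynomial time.

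We use three known conjectures. Each says that, for every fixed $\delta\in(0,1/2)$ and every randomized polynomial-time test, the acceptance probabilities under the following two distributions differ by $o(1)$.
\begin{itemize}
\item \emph{Planted clique (PC).} A uniformly random graph on $\nu$ vertices, and the same graph with a clique added on $\lceil\nu^{1/2-\delta}\rceil$ random vertices.
\item \emph{Hypergraph planted clique (HPC)} \cite{zx,lz}. A uniformly random $3$-uniform hypergraph on $\nu$ vertices, and the same hypergraph with all triples added among $\lceil\nu^{1/2-\delta}\rceil$ random vertices.
\item \emph{Bipartite planted clique ($\mathit{BPC}_\gamma$)} \cite{bb}. A uniformly random matrix in $\{0,1\}^{m\times n}$ with $n=\lfloor m^\gamma/4\rfloor$, and the same matrix with a random $\lceil m^{1/2-\delta}\rceil\times\lceil n^{1/2-\delta}\rceil$ submatrix set to one.
\end{itemize}

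\noindent\emph{Remarks.} We do not know how to derive HPC or $\mathrm{BPC}_\gamma$, $\gamma>1$, from PC. For HPC this question is posed in \cite{lz}. In the proofs of Theorems \ref{t:main} and \ref{t:narrow}, a verifiable condition that accepts with probability $\pi$ yields a test with advantage $\pi-o(1)$.

\section{Hardness Results}

We consider $A=(Z+W)/\sqrt m$ with $N\le m^{O(1)}$, in either of two models.
\begin{itemize}
\item \emph{(M1)} $Z=0$, $\beta=1$, and $W$ has i.i.d.\ entries from a fixed subgaussian law with mean zero and variance one. We write this law as that of $\psi(g)$, where $g$ is standard Gaussian and $\psi$ is nondecreasing, and we assume that $\psi$ can be evaluated efficiently. Gaussian and Bernoulli matrices are examples.
\item \emph{(M2)} $W$ has i.i.d.\ standard Gaussian entries, so that $\psi(g)=g$. The matrix $Z$ is deterministic and computable in polynomial time, and for some $\beta=\beta(m)\ge1$ it satisfies $\max_j\|Z_j\|_2^2\le\beta m$ and $\|Z\|^2\le\beta N$.
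\end{itemize}

\begin{theorem}\label{t:main}
Assume HPC and fix $\varepsilon>0$. Let $A$ follow (M1) or (M2) with $N\ge m^2$, and let
\begin{align}
k\ge\beta^2m^{1/2+\varepsilon}.
\end{align}
Then every verifiable condition for $\NSP(k,m^{\varepsilon/4})$ accepts $A$ with probability $o(1)$.
\end{theorem}

\noindent\emph{Remarks.} By Proposition \ref{p:weak}, the same conclusion holds for verifiable conditions for exact recovery by BP, and for $\rho_{q,2k}(A)>0$ with any fixed $q$. Thus every polynomial-time lower bound on this CMSV is trivial with high probability. One cannot even certify the existence of a decoder, efficient or not, with $\ell_1$ error at most $m^{\varepsilon/4}\sigma_k(x)_1$.

The exponent is sharp in (M1). By \cite[Theorem 3]{zy}, with high probability
\begin{align}
s_q^*(A)\ge c\,(m/\log N)^{\min\{1,\,q'/2\}}.\label{e:true}
\end{align}
For $q=\infty$, linear programming therefore certifies recovery up to $k=c\sqrt{m/\log N}$. For every finite $q$ the exponent in (\ref{e:true}) exceeds $1/2$, and by Theorem \ref{t:main} no part of this excess can be certified.

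Model (M2) bears on deterministic designs. Let $F$ be an explicit tight frame with unit-norm columns and $m^2\le N\le m^{O(1)}$. Take $Z=\sqrt mF/\sigma$ with $\sigma=m^{-\varepsilon/4}$, so that $\beta=\sigma^{-2}$. Under HPC, a verifiable condition for recovery at sparsity $m^{1/2+2\varepsilon}$ must reject $F+\sigma W/\sqrt m$ with high probability, although each column has moved by only $O(m^{-\varepsilon/4})$. Explicit matrices beyond the square root do exist \cite{bdfkk}, and recently the order $m^{2/3-o(1)}$ was reached \cite{km}. Theorem \ref{t:main} does not exclude certificates for special matrices. It shows that for wide tight frames they cannot tolerate a little noise.

\medskip
For matrices with fewer columns, the same reduction gives the following.

\begin{theorem}\label{t:narrow}
Fix $1<\gamma\le2$ and $\varepsilon>0$, and assume $\mathrm{BPC}_\gamma$. Let $A$ follow (M1) or (M2) with $N\ge m^\gamma$. Every verifiable condition for either of the following properties accepts $A$ with probability $o(1)$.\\
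1) $\NSP(k,m^{\varepsilon/4})$, where $k\ge\beta^2m^{(3-\gamma)/2+\varepsilon}$.\\
2) $\|Ax\|_2\ge\beta m^{-(\gamma-1)/4+\varepsilon}\|x\|_2$ for all $k$-sparse $x$, where $k\ge m^{\gamma/2}$.
\end{theorem}

\noindent\emph{Remarks.} In part 2, $\gamma$ may be taken close to one. Suppose that $\mathrm{BPC}_\gamma$ holds for all $\gamma\in(1,2]$, and that $A$ follows (M1) with $N\ge m^{1+a}$ for some fixed $a>0$. Then at any sparsity exponent above $1/2$, one can certify neither a constant lower bound on $\rho_{2,k}(A)$ nor the RIP with any fixed constant below one. For these dimensions, this derives by a reduction the polynomial-time hardness predicted in \cite{dkwb}. It does not give the subexponential running times predicted there.

\medskip
The last result concerns worst-case inputs and needs only the ordinary conjecture.

\begin{theorem}\label{t:approx}
Assume PC, and fix $2\le q<\infty$ and $\varepsilon>0$. No randomized polynomial-time algorithm returns, for every matrix $A$ with nontrivial kernel and with probability at least $2/3$, a number $\hat s$ such that
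\begin{align}
s_q^*(A)^{1-1/q+\varepsilon}\le\hat s\le s_q^*(A).
\end{align}
\end{theorem}

\noindent\emph{Remarks.} By Proposition \ref{p:lp}, the choice $\hat s=s_\infty^*(A)$ achieves $\varepsilon=0$. So for each finite $q\ge2$, the linear programs for $q=\infty$ already have the optimal exponent. For $q=2$, a square-root guarantee by convex relaxation also appears in \cite{da}.

\section{Random Matrices with a Hidden Kernel Vector}

The $q$-ratio sparsity of a vector is hardly affected by a long tail with small $\ell_1$ norm. We use this freedom and plant a kernel vector at two scales. A few \emph{head} columns carry large coefficients. Many \emph{tail} columns are each shifted slightly toward the sum formed by the head. Averaging the tail columns keeps their common shift and suppresses their noise, so that they cancel the head at small $\ell_1$ cost. The shifts can be created without knowing which columns take part: we multiply the head block by a matrix that contains a hidden all-ones submatrix.

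\begin{theorem}\label{t:red}
Consider (M1) or (M2) with $N/m\to\infty$, and integers $1\le n\le N/4$ and $1\le t\le m$. The algorithm below maps $X\in\{0,1\}^{m\times n}$ to $A\in\R^{m\times N}$ in polynomial time, with the following properties.\\
1) If the entries of $X$ are independent fair bits, then $A$ has exactly the law of the model.\\
2) Let $X$ equal one on $S\times J$ and have independent fair bits elsewhere, where $1\le\kappa=|S|\le\sqrt m$ and $1\le\lambda=|J|\le m$. With probability at least $1-2t\kappa/m-o(1)$, there are $v,h,e\in\R^N$ with disjoint supports such that $A(v+h+e)=0$ and
\begin{gather}
\|v\|_0\le2t\kappa,\qquad\|v\|_2=\sqrt\kappa,\qquad\|v\|_1\ge\kappa\sqrt{t/8},\label{e:head}\\
\|h\|_0=\lambda,\qquad\|A(v+h)\|_2\le\beta\sqrt{m/\lambda}\,\log^3m,\label{e:near}\\
\|h\|_1+\|e\|_1\le\beta m\lambda^{-1/2}\log^3m.\label{e:tail}
\end{gather}
The term $o(1)$ is uniform in $S$, $J$ and $t$.
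\end{theorem}

To describe the algorithm, put
\[
\mu=\frac{1}{8\sqrt{\log m}},\qquad L=\sqrt{\beta m}\,\log m.
\]
Let $\varphi$ be the standard Gaussian density, and let $p$ be the density of $N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. The discarded mass is at most $m^{-4}$, and $\varphi(x-\mu)/\varphi(x)\le\exp(1/2)$ on this half-line. Hence $2\varphi-p$ is a density for large $m$.

Split $[m]$ into blocks with sizes between $t$ and $2t-1$. Let $R$ be block diagonal, where a block of size $b$ is the orthogonal Hartley matrix with entries $b^{-1/2}\{\cos(2\pi ij/b)+\sin(2\pi ij/b)\}$. Then $R$ is orthogonal and its entries have modulus at most $\sqrt{2/t}$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\emph{Algorithm:} from a bipartite graph $X$ to a measurement matrix.\\
1. Permute the rows of $X$ uniformly at random. Independently draw $Y_{ij}$ from $p$ if $X_{ij}=1$, and from $2\varphi-p$ otherwise.\\
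2. Mark each index in $[N]$ independently with probability $2m/N$. Let $H$ consist of the first $m$ marked indices, or let $H=[m]$ if there are too few. Let $u_1,\dots,u_n$ be the first $n$ indices outside $H$, and let $E$ be the remaining ones.\\
3. Draw $W_H$ and $W_E$ with i.i.d.\ entries from the law of the model, and put $B=Z_H+W_H$. Set $\Gamma=BR/L$ if $\|B\|<L$, and $\Gamma=0$ otherwise. Compute a Cholesky factorization $DD^T=I-\Gamma\Gamma^T$.\\
4. For $j\in[n]$, draw independent uniform signs $\eta_j$ and vectors $g_j'\sim N(0,I_m)$. With $\psi$ applied entrywise, set
\[
g_j=\eta_j(\Gamma Y_j+Dg_j'),\qquad W_{u_j}=\psi(g_j).
\]
5. Return $A=(Z+W)/\sqrt m$.
}}
\medskip

\noindent\emph{Remarks.} Several ingredients are borrowed. Step 1 is a rejection kernel \cite{mw,bbh}. Applying a contraction and restoring the covariance with fresh noise is used in the dense Bernoulli rotations of \cite{bb}, which is also our source for passing from hypergraphs to unbalanced bipartite graphs. Spreading a planted vector by an orthogonal map follows the reflection cloning of \cite{bbh}. Planting a violation to obstruct certification is the strategy of \cite{wbp,dkwb}. What we add is to build the contraction $\Gamma$ from other columns of the output matrix. This turns a planted mean into a linear dependence among the columns.

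\section{Conclusion}
Under HPC, the square-root limit of the known verifiable conditions is shared by all polynomial-time conditions on i.i.d.\ subgaussian matrices with $m^2\le N\le m^{O(1)}$. Under PC, the linear programs for $q=\infty$ approximate $s_q^*$ with the optimal exponent for every finite $q\ge2$. Two questions remain open here. We do not obtain the exponent $1/2$ for the NSP when $N=m^\gamma$ with $\gamma<2$, and we prove nothing for $N=O(m)$. We also do not know whether PC alone suffices for Theorem \ref{t:main}.

\appendix[Proofs]

\noindent\emph{Proof of Proposition \ref{p:weak}.} Statement 1 is equivalent to $\|z_K\|_1<\|z_{K^c}\|_1$ for all nonzero $z\in\ker A$ and $|K|\le k$ \cite[Theorem 4.5]{fr}. For statement 2, suppose that $z\in\ker A$ has $\|z_K\|_1>\theta\|z_{K^c}\|_1$. Then $z\neq0$ and
\[
\|z\|_1\le(1+1/\theta)\|z_K\|_1\le(1+1/\theta)k^{1/q'}\|z\|_q,
\]
so $s_q(z)\le s$ and $\rho_{q,s}(A)=0$. For statement 3, the choice $x=0$ gives $\Delta(0)=0$. Hence every $z\in\ker A$ satisfies $\|z\|_1\le\theta\sigma_k(z)_1\le\theta\|z_{K^c}\|_1$.\hfill$\square$

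\medskip
\noindent\emph{Proof of Proposition \ref{p:lp}.} From $\|z\|_\infty\le\|z\|_q\le\|z\|_\infty^{1/q'}\|z\|_1^{1/q}$ we get $s_\infty(z)\le s_q(z)\le s_\infty(z)^{q'}$. Now minimize over the kernel.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{t:red}.} We use two standard facts.

(F1) An $m\times l$ matrix, $l\ge m$, with i.i.d.\ centered subgaussian entries of variance one has all its $m$ singular values in $[\sqrt l-C\sqrt m,\sqrt l+C\sqrt m]$ with probability at least $1-2\exp(-m)$ \cite[Theorem 4.6.1]{ver}.

(F2) Independent positive semidefinite $m\times m$ matrices $P_j$ with $\|P_j\|\le b$ satisfy $\E\|\sum_jP_j\|\le2\|\sum_j\E P_j\|+b\log m$ \cite[Theorem 5.1.1]{tr}.

\smallskip
\emph{Step 1: The null case.} A fair bit produces a variable with density $\frac12p+\frac12(2\varphi-p)=\varphi$. Thus $Y$ is a standard Gaussian matrix, independent of $(H,W_H,W_E)$. Given the latter, the vectors $g_j$ are independent and standard Gaussian, because $\Gamma\Gamma^T+DD^T=I$. So given $H$, the matrix $W$ has i.i.d.\ entries with the required law. This proves part 1.

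\smallskip
\emph{Step 2: The head.} From now on $X$ is as in part 2, and $S$ denotes the planted rows after the permutation. It is a uniform $\kappa$-subset of $[m]$. At a cost of at most $\kappa\lambda m^{-4}=o(1)$ in total variation, we may assume that
\begin{align}
Y=\mu1_S1_J^T+G,\label{e:Y}
\end{align}
where $G$ is standard Gaussian and independent of $S$ and of the random choices in Steps 2--4 of the algorithm.

Let $v=R1_S$, placed on the coordinates $H$. Then $\|v\|_2=\sqrt\kappa$ and $\|v\|_0\le2t\kappa$. On a block that contains $a\ge1$ elements of $S$, the vector $v$ has squared $\ell_2$ norm $a$ and $\ell_\infty$ norm at most $a\sqrt{2/t}$. Its $\ell_1$ norm there is therefore at least $\sqrt{t/2}$. The expected number of pairs in $S$ that share a block is at most $\kappa^2t/m$. With probability at least $1-2t\kappa/m$ there are at most $\kappa/2$ such pairs, and then $S$ meets at least $\kappa/2$ blocks. This gives (\ref{e:head}).

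Applying (F2) to the matrices $Z_jZ_j^T1\{j\text{ is marked}\}$ shows that the marked columns of $Z$ have expected squared spectral norm at most $\beta m(4+\log m)$. With high probability at least $m$ indices are marked. By Markov's inequality, $\|Z_H\|\le L/2$ with high probability. Together with (F1), this gives $\|B\|<L$ with high probability. On that event,
\begin{align}
\omega:=\mu\Gamma1_S=\frac{\mu}{L}Bv_H,\qquad\|\omega\|_2\le\sqrt\kappa.\label{e:omega}
\end{align}
In (M1) the entries of $Bv_H=W_Hv_H$ are, given $S$, subgaussian with parameter $C\sqrt\kappa$. A union bound then gives, with high probability,
\begin{align}
\|\omega\|_\infty\le C\mu\sqrt{\kappa\log m}/L\le\sqrt{\kappa/m}\le m^{-1/4}.\label{e:sup}
\end{align}
We condition on values of $(S,H,W_H)$ for which these events hold.

\smallskip
\emph{Step 3: The tail.} For $j\in J$, equation (\ref{e:Y}) gives $g_j=\eta_j\omega+\tilde g_j$, where $\tilde g_j=\eta_j(\Gamma G_j+Dg_j')$ is standard Gaussian and independent of $\eta_j$. The vectors
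\[
\xi_j=\eta_j(Z_{u_j}+W_{u_j}),\qquad j\in J,
\]
are independent. Their common mean is $\Phi(\omega)$, taken entrywise, where for a standard Gaussian $g$
\[
\Phi(x)=\tfrac12\E\{\psi(g+x)-\psi(g-x)\}=\E\{\psi(g)\exp(-x^2/2)\sinh(xg)\}.
\]
Put $c_1=\E\{g\psi(g)\}$. It is positive because $\psi$ is nondecreasing and $\psi(g)$ has variance one. We claim that
\begin{align}
\|\Phi(\omega)-c_1\omega\|_2\le1,\qquad\E\|\xi_j\|_2^2\le C\beta m.\label{e:claim}
\end{align}
In (M2) we have $\Phi(x)=x$, $c_1=1$ and $\E\|\xi_j\|_2^2\le2\beta m+2(m+\kappa)$, so (\ref{e:claim}) holds. In (M1), for $|x|\le1$,
\[
\E\{\exp(-x^2/2)\sinh(xg)-xg\}^2=\sinh(x^2)-x^2\le x^6.
\]
By the Cauchy--Schwarz inequality, $|\Phi(x)-c_1x|\le|x|^3$. With (\ref{e:sup}), this gives $\|\Phi(\omega)-c_1\omega\|_2\le\sqrt m\,m^{-3/4}\le1$. Moreover, for $|x|\le1$,
\[
\E\psi(g+x)^2=\E\{\psi(g)^2\exp(xg-x^2/2)\}\le\{\E\psi(g)^4\}^{1/2}\exp(x^2/2)\le C.
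\]
This proves (\ref{e:claim}) in both models.

Let $\bar\xi=\lambda^{-1}\sum_{j\in J}\xi_j$. Then $\E\|\bar\xi-\Phi(\omega)\|_2^2\le C\beta m/\lambda$. Since $\lambda\le m$, Markov's inequality and (\ref{e:claim}) show that, with high probability,
\begin{align}
\|\bar\xi-c_1\omega\|_2\le2\sqrt{\beta m/\lambda}\,\log m.\label{e:avg}
\end{align}
Put $M=L/(\mu c_1)\le C\sqrt{\beta m}\log^{3/2}m$. Define $h_{u_j}=-M\eta_j/\lambda$ for $j\in J$, and let $h$ vanish elsewhere. Then $\|h\|_0=\lambda$ and $\|h\|_1=M$. By (\ref{e:omega}) and (\ref{e:avg}),
\begin{align}
r:=\sqrt m\,A(v+h)=M(c_1\omega-\bar\xi),\qquad
\|r\|_2\le C\beta m\lambda^{-1/2}\log^{5/2}m.\label{e:res}
\end{align}
For large $m$ this gives (\ref{e:near}).

\smallskip
\emph{Step 4: Exact cancellation.} For large $m$ we have $|E|\ge N/2$, so $|E|/m\to\infty$. With high probability, the $m$-th singular value of $Z_E+W_E$ is at least $\sqrt{|E|}/2$. In (M1) this is (F1). In (M2), choose a matrix $O$ with $|E|-m$ orthonormal columns and $Z_EO=0$, and apply (F1) to the standard Gaussian matrix $(Z_E+W_E)O=W_EO$.

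Hence there is a vector $e$ supported on $E$ with $\sqrt m\,Ae=-r$ and $\|e\|_2\le2\|r\|_2/\sqrt{|E|}$. It satisfies $A(v+h+e)=0$ and $\|e\|_1\le2\|r\|_2$. For large $m$, (\ref{e:tail}) follows from (\ref{e:res}), the bound on $M$, and $\lambda\le m$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{t:main}.} If $k>m$, the kernel contains a nonzero $k$-sparse vector and the condition never accepts. So assume $k\le m$, which forces $\varepsilon\le1/2$. Put $\delta=\varepsilon/10$ and $t=\lfloor k/(2\sqrt m)\rfloor$.

Given a $3$-uniform hypergraph on $2m$ vertices, split the vertices into parts $V_1,V_2,V_3$ of sizes $m$, $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For $a\in V_1$ and $(b,b')\in V_2\times V_3$, let $X_{a,(b,b')}$ indicate whether $\{a,b,b'\}$ is an edge. This matrix has $n\le m^2/4\le N/4$ columns. Apply Theorem \ref{t:red} and run the verifiable condition on the output $A$.

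Without a planted clique, $A$ has the law of the model and is accepted with some probability $\pi_m$. With a planted clique, Chebyshev's inequality shows that the clique meets each part in $\asymp m^{1/2-\delta}$ vertices, with high probability. Given such a clique, $X$ is as in part 2 of Theorem \ref{t:red}, with
\[
\kappa\asymp m^{1/2-\delta},\qquad\lambda\asymp m^{1-2\delta},\qquad2t\kappa=o(k).
\]
With high probability we obtain $z=v+h+e\in\ker A$. The support $K$ of $v$ has at most $k$ elements, and $t\ge c\beta^2m^\varepsilon$. By (\ref{e:head}) and (\ref{e:tail}),
\[
\frac{\|z_K\|_1}{\|z_{K^c}\|_1}\ge\frac{c\beta m^{1/2-\delta+\varepsilon/2}}{\beta m^{1/2+\delta}\log^3m}=\frac{c\,m^{3\varepsilon/10}}{\log^3m}>m^{\varepsilon/4}
\]
for large $m$. So $A$ lacks $\NSP(k,m^{\varepsilon/4})$ and is rejected. The two acceptance probabilities differ by at least $\pi_m-o(1)$, and HPC gives $\pi_m\to0$.\hfill$\square$

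\medskip
\noindent\emph{Proof of Theorem \ref{t:narrow}.} Put $\delta=\min\{\varepsilon,1\}/10$ and apply Theorem \ref{t:red} to an instance of $\mathrm{BPC}_\gamma$. In the planted case, $\kappa\asymp m^{1/2-\delta}$ and $\lambda\asymp m^{\gamma/2-\gamma\delta}$. As in the previous proof, it suffices to show that the property then fails with high probability.

1) We may assume $k\le m$. Take $t=\lfloor k/(2\sqrt m)\rfloor\ge c\beta^2m^{1-\gamma/2+\varepsilon}$, so that $2t\kappa=o(k)$. By (\ref{e:head}) and (\ref{e:tail}),
\[
\|v\|_1\ge c\beta m^{1-\gamma/4+\varepsilon/2-\delta},\qquad
\|h\|_1+\|e\|_1\le C\beta m^{1-\gamma/4+\delta}\log^3m.
\]
The ratio exceeds $m^{\varepsilon/4}$ for large $m$.

2) Take $t=1$ and $x=v+h$. For large $m$ we have $\|x\|_0\le2\kappa+\lambda\le k$, and $\|x\|_2\ge\sqrt\kappa$. By (\ref{e:near}),
\[
\frac{\|Ax\|_2}{\|x\|_2}\le\beta\sqrt{\frac{m}{\kappa\lambda}}\log^3m\le C\beta m^{-(\gamma-1)/4+3\delta/2}\log^3m<\beta m^{-(\gamma-1)/4+\varepsilon}
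\]
for large $m$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{t:approx}.} We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/20$. Split a graph on $3m$ vertices into equal parts $V_1,V_2,V_3$, and let $\chi_{ab}=1$ for an edge and $\chi_{ab}=-1$ otherwise. Define the $m\times m^2$ matrix $Q$ and the matrix $A$ by
\[
Q_{a,(b,b')}=\chi_{ab}\chi_{ab'}\quad(a\in V_1,\ b\in V_2,\ b'\in V_3),\qquad A=[\,I_m\ \ Q/\sqrt m\,].
\]
The kernel of $A$ consists of the vectors $z=(x,h)$ with $x=-Qh/\sqrt m$.

\smallskip
\emph{Step 1: No planted clique.} The rows $Q^{(a)}$ of $Q$ are i.i.d.\ tensor products of two independent sign vectors. The variable $\langle Q^{(a)},h\rangle$ has second moment $\|h\|_2^2$. Applying the fourth moment bound for Rademacher sums twice, its fourth moment is at most $9\|h\|_2^4$. H\"older's inequality gives $\E|\langle Q^{(a)},h\rangle|\ge\|h\|_2/3$. With independent signs $\eta_a$, symmetrization and the contraction principle \cite[Theorem 4.12]{lt} yield
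\[
\E\sup_{\|h\|_1\le1}\Big|\frac{\|Qh\|_1}{m}-\E|\langle Q^{(a)},h\rangle|\Big|
\le\frac4m\E\Big\|\sum_a\eta_aQ^{(a)}\Big\|_\infty\le C\sqrt{\frac{\log m}{m}}.
\]
Thus, with high probability, every kernel vector satisfies
\begin{align}
\frac{\|h\|_2}{3}\le\frac{\|Qh\|_1}{m}+\frac{\log m}{\sqrt m}\|h\|_1\le\frac{\log m}{\sqrt m}\|z\|_1.\label{e:h2}
\end{align}
The rows of $Q$ are samples of an orthonormal system of $m^2$ functions bounded by one. By \cite[Theorem 12.31]{fr}, $Q/\sqrt m$ has restricted isometry constant at most $1/2$ at order $s$, with high probability, whenever $m\ge Cs\log^4m$. Take $s=\lfloor m/\log^5m\rfloor$. Splitting $h$ into blocks of $s$ entries in decreasing order of modulus gives $\|x\|_2\le2(\|h\|_2+\|h\|_1/\sqrt s)$. With (\ref{e:h2}) and $q\ge2$, we get $\|z\|_q\le\|z\|_2\le m^{-1/2}(\log m)^3\|z\|_1$ for large $m$. Therefore, with high probability,
\begin{align}
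s_q^*(A)\ge(m/\log^6m)^{q'/2},\qquad s_q^*(A)^{1-1/q+\varepsilon}\ge m^{1/2+\varepsilon/3}.\label{e:null}
\end{align}

\emph{Step 2: A planted clique.} With high probability the clique meets each $V_i$ in a set $K_i$ of size $\asymp\kappa$, where $\kappa=m^{1/2-\delta}$. Take $h=1_{K_2\times K_3}$. For $a\in K_1$ we have $(Qh)_a=|K_2||K_3|$, and for the other rows $\E|(Qh)_a|\le\sqrt{|K_2||K_3|}$. With high probability, the corresponding kernel vector satisfies
\[
\|z\|_1\le C\Big(\kappa^2+\frac{\kappa^3}{\sqrt m}+\kappa\sqrt m\log m\Big)\le C\kappa\sqrt m\log m,\qquad
\|z\|_q\ge\frac{c\,\kappa^{2+1/q}}{\sqrt m}.
\]
Since $q'\le2$, for large $m$
\begin{align}
s_q^*(A)\le\big(Cm\,\kappa^{-1-1/q}\log m\big)^{q'}\le m^{1/2+5\delta}=m^{1/2+\varepsilon/4}.\label{e:alt}
\end{align}
Given an algorithm as in the statement, accept when $\hat s\ge m^{1/2+\varepsilon/3}$. By (\ref{e:null}), this happens with probability at least $2/3-o(1)$ without a clique. By (\ref{e:alt}), it happens with probability at most $1/3+o(1)$ with one. This contradicts PC.\hfill$\square$

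\begin{thebibliography}{99}
\bibitem{cdd} A. Cohen, W. Dahmen, and R. DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{bdms} A. S. Bandeira, E. Dobriban, D. G. Mixon, and W. F. Sawin, ``Certifying the restricted isometry property is hard,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{tp} A. M. Tillmann and M. E. Pfetsch, ``The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{jn} A. Juditsky and A. Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' \emph{Math. Program.}, vol. 127, 2011.
\bibitem{de} A. d'Aspremont and L. El Ghaoui, ``Testing the nullspace property using semidefinite programming,'' \emph{Math. Program.}, vol. 127, 2011.
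\bibitem{tn1} G. Tang and A. Nehorai, ``Performance analysis of sparse recovery based on constrained minimal singular values,'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.
\bibitem{tn3} G. Tang and A. Nehorai, ``Computable performance bounds on sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{zy} Z. Zhou and J. Yu, ``Sparse recovery based on $q$-ratio constrained minimal singular values,'' arXiv:1801.06358, 2018.
\bibitem{kz} P. Koiran and A. Zouzias, ``Hidden cliques and the certification of the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{wbp} T. Wang, Q. Berthet, and Y. Plan, ``Average-case hardness of RIP certification,'' in \emph{Proc. NIPS}, 2016.
\bibitem{dkwb} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
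\bibitem{cd} H. Chen and T. d'Orsi, ``On the well-spread property and its relation to linear regression,'' in \emph{Proc. COLT}, 2022.
\bibitem{bb} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020.
\bibitem{mw} Z. Ma and Y. Wu, ``Computational barriers in minimax submatrix detection,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{zx} A. Zhang and D. Xia, ``Tensor SVD: Statistical and computational limits,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{lz} Y. Luo and A. R. Zhang, ``Open problem: Average-case hardness of hypergraphic planted clique detection,'' in \emph{Proc. COLT}, 2020.
\bibitem{bdfkk} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol. 159, 2011.
\bibitem{km} C. K\"ummerle and D. G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.
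\bibitem{da} A. d'Aspremont, ``Sparse recovery, Kashin decomposition and conic programming,'' arXiv:1101.3027, 2011.
\bibitem{bbh} M. Brennan, G. Bresler, and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{Proc. COLT}, 2018.
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{tr} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\end{document}
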